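\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\title{Deep Kernel Machines from Finite Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide neural network is a kernel method whose kernel ignores the labels, whereas a finite network learns its kernels. We prove that a Bayesian network of width $N$ and any fixed depth, with the standard Gaussian prior and a bounded smooth activation, is equivalent to a deep kernel machine: an infinite network that fits one distribution of neurons per layer under a relative entropy penalty. On $m$ examples the two log evidences agree up to $o(m)$ whenever $\log N\ll m\ll N/\mathrm{polylog}\,N$, and the kernels learned by the network are those of a nearly optimal machine. The data need only be bounded. The upper limit on $m$ is optimal up to the logarithms, and the range includes problems that the network learns and no fixed kernel does. The proof rests on a large deviation principle for deep kernels that holds at finite width, for any number of inputs.
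\end{abstract}

\section{Introduction}

Deep networks are routinely trained with far more parameters than examples. A natural way to understand them is to replace the parameters by a few kernels, one per layer, and to describe learning in terms of these kernels alone. Such a description is useful only if it stays accurate on data sets large enough for the network to learn features.

Neal \cite{Neal} and Williams \cite{Williams} identified the kernel of one infinite layer. Hazan and Jaakkola \cite{HJ} built a second infinite layer from a Gaussian process, as a step toward deep kernel methods, and asked which distributions of neurons such layers should use. At infinite width with a fixed data set, the distributions remain Gaussian and nothing is learned in the hidden layers \cite{Lee,Matthews,Hron}. Several later theories \cite{Yang,Seroussi,Fischer,Lauditi} propose that the data should choose them. In the form we study, the negative log evidence of a network with $L$ hidden layers of width $N$ should be
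\begin{equation}\label{eq:intro}
\inf_{\pi_1,\dots,\pi_L}\Big\{N\sum_{l=1}^L \KL\big(\pi_l\,\|\,\cN(0,K^{l-1})\big)-\log Z_{\rm GP}(K^L)\Big\},\quad K^l=\E_{z\sim\pi_l}\,\sigma(z)\sigma(z)^\top .
\end{equation}
Here $K^0$ is the Gram matrix of the inputs and $Z_{\rm GP}(K)$ is the evidence of the Gaussian process with kernel $K$. Following \cite{Yang} we call this a deep kernel machine. Its existing rigorous derivations fix the input set and have error $o(N)$ \cite{Macci,Andreis,Papa}. With an ordinary likelihood on $m\ll N$ examples, the whole log evidence is only $O(m)$, so these results do not determine it. A direct Laplace approximation does not either, since it integrates over about $m^2$ kernel entries.

We prove that (\ref{eq:intro}) is correct up to an error
\[
C\,m\,(m/N)^{1/3}\log^{L+1}N+\log N ,
\]
for every data set with $m\le N$, in any input dimension. The Gram matrix may be singular or ill conditioned, and the labels need not come from any model. We also show that the posterior kernels of all layers, on training and test inputs, lie near those of a nearly optimal machine, and that the machine gives the learning curve of the network. The formula is false when $m$ is a large multiple of $N$. The same theorem covers the mean-field scaling of the output, where $m$ may be much larger than $N$. Throughout, the activation is bounded and smooth, so our results do not cover the ReLU.

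Section \ref{sec:background} defines the network and the machine. Section \ref{sec:ldp} proves a large deviation principle for the kernels of a finite network. The main idea is that a small fraction of the neurons determines all the kernels, even after conditioning on a very rare event. Section \ref{sec:gen} derives the equivalence and shows where it ends, and Section \ref{sec:conv} extends it to convolutions.

\section{Background}\label{sec:background}

Fix inputs $x_1,\dots,x_m$ of norm at most one in a Euclidean space. Some of them may be unlabeled test inputs. We identify a function with its vector of $m$ values. The activation $\sigma$ is $C^4$ and acts coordinatewise. We assume that $\sigma$ and its first four derivatives are bounded by $B\ge1$. Examples are $\tanh$, the error function, the logistic function and $\sin$, with any rescaling of argument and value. The network is
\[
z^1_j(x)=\ip{w_j,x},\quad z^{l+1}_j=\frac1{\sqrt N}\sum_{k=1}^N W^l_{jk}\,\sigma(z^l_k),\quad f=\frac1{\sqrt N}\sum_{k=1}^N a_k\,\sigma(z^L_k),
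\]
where $N\ge2$ and all weights are independent standard Gaussians under the prior $\Pb$. Its kernels are $\Phi^0=(\ip{x_i,x_j})_{ij}$ and $\Phi^l=\frac1N\sum_j\sigma(z^l_j)\sigma(z^l_j)^\top$. We write $\Phi=(\Phi^1,\dots,\Phi^L)$.

A \emph{kernel} will mean a positive semidefinite $m\times m$ matrix with diagonal entries at most $2B^2$. Let $\gamma$ be the standard Gaussian measure on $\R^m$. A probability measure $\nu$ on $\R^m$ defines a layer map
\[
\Psi_\nu(A)=\E_{\xi\sim\nu}\big[\sigma(A^{1/2}\xi)\,\sigma(A^{1/2}\xi)^\top\big].
\]
Given the lower layers, the vectors $z^l_j$ are independent with law $\cN(0,\Phi^{l-1})$. We may therefore generate the kernels from independent vectors $\xi^l_j\sim\gamma$ by
\begin{equation}\label{eq:emp}
\Phi^l=\Psi_{\hat\nu_l}(\Phi^{l-1}),\qquad \hat\nu_l=\text{the empirical measure of }\xi^l_1,\dots,\xi^l_N .
\end{equation}
Given $\Phi$, the output has law $\cN(0,\Phi^L)$.

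The labels enter through a loss $U:\R^m\to[0,\infty)$, and the posterior has density $e^{-U(f)}/Z$ with respect to the prior. Put
\[
J(K)=-\log\E_{f\sim\cN(0,K)}\,e^{-U(f)} .
\]
Then the evidence is $Z=\E\,e^{-J(\Phi^L)}$, and the posterior of $\Phi$ has density $e^{-J(\Phi^L)}/Z$.

The deep kernel machine replaces the empirical measures in (\ref{eq:emp}) by arbitrary ones. For $\nu=(\nu_1,\dots,\nu_L)$ let $K^0_\nu=\Phi^0$, $K^l_\nu=\Psi_{\nu_l}(K^{l-1}_\nu)$ and $K_\nu=(K^1_\nu,\dots,K^L_\nu)$. The regularizer, objective and optimal value are
\[
R(\nu)=N\sum_{l=1}^L\KL(\nu_l\|\gamma),\qquad F(\nu)=R(\nu)+J(K^L_\nu),\qquad F^*=\inf_\nu F(\nu).
\]
This is (\ref{eq:intro}) after the substitution $z=(K^{l-1})^{1/2}\xi$. The choice $\nu_l=\gamma$ for all $l$ gives the usual infinite-width kernels.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We compare kernels in the metric
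\[
d(A,A')=\sup_{|v|=1}\big|\sqrt{v^\top Av}-\sqrt{v^\top A'v}\,\big|+\big|\diag(A-A')\big| ,
\]
and sequences of kernels by the maximum over layers. This metric is not normalized by $m$. Any two kernels are within $C\sqrt m$, and for ordinary likelihoods we will need distances $o(1)$. Constants $C,c>0$ depend only on $B$ and $L$ and may change between lines. We set $\lambda=\log(2mN)$.

Two standard tools are used. The first is the Gibbs variational principle, $-\log\E_Pe^{-V}=\min_Q\{\KL(Q\|P)+\E_QV\}$. With $\|Y\|_{\psi_2}=\inf\{a>0:\E_Pe^{Y^2/a^2}\le2\}$, it gives
\begin{equation}\label{eq:entropy}
\E_QY^2\le\|Y\|_{\psi_2}^2\,\big(1+\KL(Q\|P)\big).
\end{equation}
The second is the matrix Bernstein inequality. Let $X_1,\dots,X_k$ be symmetric $m\times m$ matrices, drawn independently from one law \cite{Tropp} or uniformly without replacement from a finite list \cite{GN}. If $\E X_1=0$, $\|X_1\|\le b$ and $\|\E X_1^2\|\le v$, then with probability at least $1-2me^{-t}$,
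\begin{equation}\label{eq:bernstein}
\Big\|\frac1k\sum_jX_j\Big\|\le2\sqrt{vt/k}+2bt/k .
\end{equation}

\section{Large deviations of deep kernels at finite width}\label{sec:ldp}

We show that the network produces kernels near $K_\nu$ with probability at least about $e^{-R(\nu)}$, and that it has no cheaper way to produce them. We need to know that a sample of neurons approximates a kernel in the metric $d$, and that later layers do not amplify the error. We start with square roots. The logarithm in the first lemma is familiar from operator theory \cite{Kato}.

\begin{lemma}\label{lem:root}
If $d(A,A')\le\delta$ and $\delta\ge\sqrt{m/N}$, then $\|A^{1/2}-A'^{1/2}\|\le C\lambda\delta$.
\end{lemma}
\begin{proof}
We have $A^{1/2}-A'^{1/2}=\frac2\pi\int_0^\infty D_s\,ds$, where
\[
D_s=A(A+s^2I)^{-1}-A'(A'+s^2I)^{-1}=s^2\big[(A'+s^2I)^{-1}-(A+s^2I)^{-1}\big].
\]
The first expression gives $\|D_s\|\le\min(1,Cm/s^2)$. For a unit vector $v$, the numbers $\sqrt{v^\top Av+s^2}$ and $\sqrt{v^\top A'v+s^2}$ are at least $s$ and differ by at most $\delta$. So $A+s^2I\preceq(1+\delta/s)^2(A'+s^2I)$, and likewise with $A,A'$ exchanged. Inverting gives $\|D_s\|\le3\delta/s$ for $s\ge\delta$. The integrals over $[0,\delta]$, $[\delta,N\delta]$ and $[N\delta,\infty)$ are thus at most $\delta$, $3\delta\log N$ and $Cm/(N\delta)\le C\delta$.
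\end{proof}

\begin{lemma}\label{lem:sample}
Let $k\le N$. Draw $g_1,\dots,g_k\in[-B,B]^m$ independently from one law, or uniformly without replacement from a finite list. Let $A=\E g_1g_1^\top$ and $\hat A=\frac1k\sum_jg_jg_j^\top$. Then $d(\hat A,A)\le C\sqrt{m\lambda/k}$ with probability at least $1-1/(16LN)$.
\end{lemma}
\begin{proof}
Let $t=C\lambda$ and $s_0=B\sqrt{mt/k}$. For $s\ge s_0$ put
\[
Y_j=(A+s^2I)^{-1/2}g_jg_j^\top(A+s^2I)^{-1/2}.
\]
Then $0\preceq Y_j\preceq(B^2m/s^2)I$ and $\E Y_j\preceq I$. Hence (\ref{eq:bernstein}) applies to $Y_j-\E Y_j$ with $b=v=B^2m/s^2$, and gives for all unit vectors $u$
\[
|u^\top(\hat A-A)u|\le4(s_0/s)(u^\top Au+s^2).
\]
Take a union bound over $s=2^js_0$, $0\le j\le\lceil\log_2k\rceil$. Given $u$, let $a=\sqrt{u^\top Au}\le B\sqrt m$ and use the smallest such $s$ with $s\ge a$. The right side is then at most $16s_0\max(a,s_0)$, so $|\sqrt{u^\top\hat Au}-a|\le16s_0$. The scalar case of (\ref{eq:bernstein}) and a union bound show that each diagonal entry deviates by at most $4B^2\sqrt{t/k}$.
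\end{proof}

The next lemma is the main estimate. The Lipschitz property of $\sigma$ alone would lose a factor $\sqrt m$ here. We avoid the loss by decoupling, in the spirit of the Maurey--Pisier rotation argument \cite{Pisier}.

\begin{lemma}\label{lem:subg}
Let $d(A,A')\le\delta$ with $\delta\ge\sqrt{m/N}$, let $\varphi$ be $\sigma$ or $\sigma^2$, and let $\xi\sim\gamma$. Then $X=\varphi(A^{1/2}\xi)-\varphi(A'^{1/2}\xi)$ satisfies $\|\ip{v,X}\|_{\psi_2}\le C\lambda\delta$ for every unit vector $v$.
\end{lemma}
\begin{proof}
Let $z,\zeta\in\R^m$ be centered and jointly Gaussian. Put $q_i=\E z_i^2$ and $c_i=\E z_i\zeta_i$. Suppose that $q_i\le2B^2$, $\E\zeta\zeta^\top\preceq\eta^2I$ and $\sum_ic_i^2\le\eta^2$. We first show that
\begin{equation}\label{eq:decouple}
\Big\|\sum_iv_i\varphi'(z_i)\zeta_i\Big\|_{\psi_2}\le C\eta .
\end{equation}
Let $(\tilde z,\tilde\zeta)$ be an independent copy of $(z,\zeta)$, and let $\tilde\E$ average over it. For $0<s\le1$ the Gaussian vectors $z+s\tilde z$ and $\zeta-\tilde\zeta/s$ have zero cross-covariance, so they are independent. Let $g$ be bounded with bounded derivative, and let $w\in\R^m$. Given $z+s\tilde z$, the sum
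\[
\sum_iw_i\,g(z_i+s\tilde z_i)\,(\zeta_i-\tilde\zeta_i/s)
\]
is a centered Gaussian with variance at most $2\|g\|_\infty^2|w|^2\eta^2/s^2$. By Gaussian integration by parts, its $\tilde\E$-average is
\[
Y_s(w,g)=\sum_iw_i\,\tilde\E\big[g(z_i+s\tilde z_i)\zeta_i-c_i\,g'(z_i+s\tilde z_i)\big].
\]
Averaging does not increase the $\psi_2$ norm, so $\|Y_s(w,g)\|_{\psi_2}\le C\|g\|_\infty|w|\eta/s$.

Integration by parts also gives $\partial_s\tilde\E g(z_i+s\tilde z_i)=sq_i\tilde\E g''(z_i+s\tilde z_i)$ for $g=\varphi'$ and $g=\varphi''$. With $w_i=q_iv_i$ we obtain
\[
Y_0(v,\varphi')=Y_1(v,\varphi')-\int_0^1s\,Y_s(w,\varphi''')\,ds .
\]
The factor $s$ cancels the factor $1/s$, so $\|Y_0(v,\varphi')\|_{\psi_2}\le C\eta$. The sum in (\ref{eq:decouple}) differs from $Y_0(v,\varphi')$ by $\sum_iv_ic_i\varphi''(z_i)$, which is bounded by $C\eta$. This proves (\ref{eq:decouple}).

Now let $S=(A^{1/2}+A'^{1/2})/2$ and $D=(A^{1/2}-A'^{1/2})/2$. With an independent $\xi'\sim\gamma$, define
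\[
z(\theta)=S\xi+D(\xi\cos\theta+\xi'\sin\theta),\qquad\zeta(\theta)=\partial_\theta z(\theta).
\]
Then $z(0)=A^{1/2}\xi$ and $z(\pi)=A'^{1/2}\xi$, and $\zeta(\theta)$ has covariance $D^2$. Moreover
\[
q_i=\tfrac{1+\cos\theta}2A_{ii}+\tfrac{1-\cos\theta}2A'_{ii},\qquad c_i=\tfrac12\partial_\theta q_i=-\tfrac14(A_{ii}-A'_{ii})\sin\theta .
\]
By Lemma \ref{lem:root}, (\ref{eq:decouple}) holds for every $\theta$ with $\eta=C\lambda\delta$. Integrating over $[0,\pi]$ proves the lemma.
\end{proof}

It follows that a layer is stable even when its neurons are far from Gaussian.

\begin{lemma}\label{lem:stable}
Let $d(A,A')\le\delta$ with $\delta\ge\sqrt{m/N}$.
\begin{enumerate}
\item[(a)] Every $\nu$ satisfies $d(\Psi_\nu A,\Psi_\nu A')\le C\lambda\delta\sqrt{1+\KL(\nu\|\gamma)}$.
\item[(b)] If $\hat\nu$ is the empirical measure of $N$ independent draws from $\gamma$ and $t\ge1$, then $d(\Psi_{\hat\nu}A,\Psi_{\hat\nu}A')\le C\lambda\delta\sqrt t$ with probability at least $1-e^{-tN}$.
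\end{enumerate}
\end{lemma}
\begin{proof}
For any $\nu$, each of the two terms of $d(\Psi_\nu A,\Psi_\nu A')$ is at most $\sup_{|v|=1}(\E_\nu\ip{v,X}^2)^{1/2}$. Here $X$ is as in Lemma \ref{lem:subg}, with $\varphi=\sigma$ for the first term and $\varphi=\sigma^2$ for the second. Part (a) follows from (\ref{eq:entropy}).

For (b) the supremum equals $\|\mathbf X\|/\sqrt N$, where the columns $X_1,\dots,X_N$ of $\mathbf X$ are independent copies of $X$. We bound it by the usual decoupling of independent columns \cite{Vershynin}. Let $\eta=C\lambda\delta$ be the bound of Lemma \ref{lem:subg}. For a unit vector $w\in\R^N$, let $w_S$ be its restriction to $S\subseteq\{1,\dots,N\}$. Then
\[
|\mathbf Xw|^2=\sum_jw_j^2|X_j|^2+4\cdot2^{-N}\sum_S\ip{\mathbf Xw_S,\mathbf Xw_{S^c}} .
\]
Fix $w$ and $S$, and condition on $u=\mathbf Xw_{S^c}$. If $u\ne0$, then $\E\exp\big(\sum_{j\in S}\ip{X_j,u}^2/(\eta|u|)^2\big)\le2^N$. By the Markov and Cauchy--Schwarz inequalities, $\ip{\mathbf Xw_S,u}\le\eta|u|\sqrt{(t+5)N}$ outside an event of probability $2^Ne^{-(t+5)N}$. Take a union bound over all $S$, a $\frac12$-net of at most $5^N$ vectors $w$, and both choices of $\varphi$. With probability at least $1-e^{-tN}$,
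\[
\tfrac14\|\mathbf X\|^2\le Cm+4\eta\sqrt{(t+5)N}\,\|\mathbf X\| .
\]
Thus $\|\mathbf X\|/\sqrt N\le C\sqrt{m/N}+C\eta\sqrt t\le C\lambda\delta\sqrt t$.
\end{proof}

We can now state the large deviation principle. Its error in the exponent is relative, apart from an absolute constant. It is therefore informative at every scale of probability, and not only at the scale $e^{-N}$.

\begin{theorem}\label{thm:ldp}
There is a constant $C_0=C_0(B,L)$ with the following property. Let $1\le n\le N/2$ be an integer, let $T\ge1$, and put $\delta=C_0(\lambda\sqrt T)^L\sqrt{m/n}$.
\begin{enumerate}
\item[(a)] Let $S$ be a Borel set of kernel sequences with $H=-\log\Pb(\Phi\in S)\le TN$. Then there is $\nu$ such that $K_\nu$ is within $\delta$ of a point of $S$ and
\[
R(\nu)\le(1+2n/N)(H+2).
\]
\item[(b)] If $R(\nu)\le TN$, then
\[
-\log\Pb\big(d(\Phi,K_\nu)\le\delta\big)\le(1+2n/N)(R(\nu)+2).
\]
\end{enumerate}
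\end{theorem}
\begin{proof}
We work with the vectors $\xi^l_j$ of (\ref{eq:emp}). Let $\delta_0=C\sqrt{m\lambda/n}\ge\sqrt{m/N}$ be the bound of Lemma \ref{lem:sample} for samples of size at least $n$. We apply Lemma \ref{lem:stable}(b) with $t=(L+3)T$, and with the larger of $d(A,A')$ and $\delta_0$ as its distance bound. All the errors below will satisfy
\begin{equation}\label{eq:rec}
e_1\le C\delta_0,\qquad e_l\le C\lambda\sqrt T\max(e_{l-1},\delta_0)+C\delta_0 ,
\end{equation}
which implies $\max_le_l\le\delta/2$ when $C_0$ is large enough.

\emph{Proof of (a).} Let $\rho$ be the prior conditioned on $\Phi\in S$. Its density is at most $e^H$. Since $\Phi$ depends only on the empirical measures, $\rho$ is invariant under permutations within each layer separately. Call the first $n$ vectors of each layer \emph{pinned} and the others \emph{free}, and let $p_l$ and $r_l$ be their empirical measures. The pinned vectors define a network of width $n$, with kernels
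\[
A^0=\Phi^0,\qquad A^l=\Psi_{p_l}(A^{l-1}).
\]
Let $G$ be the event that for every $l$,
\begin{enumerate}
\item[(i)] both $\Psi_{p_l}(A^{l-1})$ and $\Psi_{r_l}(A^{l-1})$ are within $\delta_0$ of $\Psi_{\hat\nu_l}(A^{l-1})$, and
\item[(ii)] the conclusion of Lemma \ref{lem:stable}(b) holds for $\hat\nu_l$ and the pair $A^{l-1},\Phi^{l-1}$.
\end{enumerate}
Under $\rho$, condition on the lower layers and on $\hat\nu_l$. Then $A^{l-1}$ is fixed, and the pinned and free vectors of layer $l$ are each a uniform sample without replacement. By Lemma \ref{lem:sample}, (i) fails for some $l$ with $\rho$-probability at most $1/(8N)$. Under $\Pb$, layer $l$ is independent of the pair in (ii). So (ii) fails for some $l$ with $\rho$-probability at most $Le^{H-tN}\le1/(8N)$. Hence $\rho(G^c)\le1/(4N)$.

By Markov's inequality, the conditional probability of $G^c$ given the pinned vectors exceeds $1/N$ with $\rho$-probability at most $1/4$. The density of the pinned vectors under $\rho$, relative to their prior, is below $1/4$ with $\rho$-probability at most $1/4$. Fix values of the pinned vectors that avoid both events, and let $\rho'$ be the conditional law of the free vectors. Then $\rho'(G^c)\le1/N$, $\rho'(\Phi\in S)=1$, and $\rho'$ has density at most $4e^H$ relative to the Gaussian product measure. The kernels $A^l$ are now deterministic.

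Define $\nu_l=\E_{\rho'}r_l$. Relative entropy to a product measure is at least the sum over the marginals, and it is convex. Therefore
\[
(N-n)\sum_l\KL(\nu_l\|\gamma)\le H+\log4 .
\]
This gives the stated bound on $R(\nu)$, and also $\KL(\nu_l\|\gamma)\le4T$.

It remains to locate $K_\nu$. A random kernel $M$ and a fixed kernel $A$ satisfy $d(\E M,A)\le2(\E\,d(M,A)^2)^{1/2}$, by the triangle inequality in $L^2$ for the first term of $d$ and Jensen's inequality for the second. Apply this under $\rho'$ to $M=\Psi_{r_l}(A^{l-1})$, whose mean is $\Psi_{\nu_l}(A^{l-1})$. The distance $d(M,A^l)$ is at most $2\delta_0$ on $G$, and at most $C\sqrt m$ always. Hence
\[
d\big(\Psi_{\nu_l}(A^{l-1}),A^l\big)\le2\sqrt{4\delta_0^2+Cm/N}\le C\delta_0 .
\]
Together with Lemma \ref{lem:stable}(a), this shows that $e_l=d(K^l_\nu,A^l)$ satisfies (\ref{eq:rec}). On $G$, properties (i) and (ii) show that $e_l=d(\Phi^l,A^l)$ satisfies (\ref{eq:rec}) too. Since $\rho'(G)>0$, some $\Phi\in S$ is within $\delta$ of $K_\nu$.

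\emph{Proof of (b).} Let $Q$ draw the vectors $\xi^l_j$ independently, with law $\nu_l$ in layer $l$. Then $\KL(Q\|\Pb)=R(\nu)$. Let $G_1$ be the event that $d(\Psi_{\hat\nu_l}(K^{l-1}_\nu),K^l_\nu)\le\delta_0$ for all $l$. Lemma \ref{lem:sample} gives $Q(G_1)\ge1-1/N$. The data processing inequality gives $R(\nu)\ge-Q(G_1)\log\Pb(G_1)-\log2$, so
\[
-\log\Pb(G_1)\le(1+2/N)(R(\nu)+\log2)\le3TN .
\]
Let $G_2$ be the event that, for all $l$, the conclusion of Lemma \ref{lem:stable}(b) holds for $\hat\nu_l$ and the pair $\Phi^{l-1},K^{l-1}_\nu$. Then $\Pb(G_2^c)\le Le^{-tN}\le\frac12e^{-3TN}$, and hence $\Pb(G_1\cap G_2)\ge\frac12\Pb(G_1)$. On $G_1\cap G_2$ the errors $e_l=d(\Phi^l,K^l_\nu)$ satisfy (\ref{eq:rec}).
\end{proof}

\section{Deep kernel machines, generalization and the limits of the equivalence}\label{sec:gen}

We now condition on the labels. We assume only that for some $\beta\ge1$,
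\begin{equation}\label{eq:loss}
\big|\sqrt{U(f)}-\sqrt{U(g)}\,\big|\le\sqrt{\beta/m}\;|f-g|\qquad\text{for all }f,g\in\R^m .
\end{equation}
The loss need not be convex or a sum over examples. Ordinary likelihoods have $\beta$ of order $m$. Write $M=\min(m,N)$.

\begin{lemma}\label{lem:J}
Let $d(A,A')\le\delta$ with $\delta\ge\sqrt{m/N}$, and suppose that $\eta=\lambda\delta\sqrt{\beta/m}\le1$. Then $J(A')\le J(A)+C\eta\,(J(A)+M)$.
\end{lemma}
\begin{proof}
Let $D=A'^{1/2}-A^{1/2}$. Lemma \ref{lem:root} gives $\|D\|\le\delta'=C\lambda\delta$. Also $\tr D^2\le\min(m\delta'^2,Cm)\le C\delta'^2M$. Choose $q$ with $J(A)=\KL(q\|\gamma)+\E_qU(A^{1/2}\xi)$. By (\ref{eq:loss}),
\[
J(A')\le\KL(q\|\gamma)+\E_qU(A'^{1/2}\xi)\le(1+\eta)J(A)+\frac{2\beta}{\eta m}\,\E_q|D\xi|^2 .
\]
Since $\log\E_\gamma\exp(|D\xi|^2/4\delta'^2)\le\tr D^2/(2\delta'^2)$, the variational principle gives
\[
\E_q|D\xi|^2\le4\delta'^2\KL(q\|\gamma)+2\tr D^2\le C\delta'^2(J(A)+M).
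\]
Finally, $\beta\delta'^2/(\eta m)\le C\eta$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is a constant $C_1=C_1(B,L)$ with the following property. Assume (\ref{eq:loss}), and put
\[
\eps=C_1\Big(1+\frac{F^*}N\Big)^{L/2}\lambda^{L+1}\Big(\frac\beta N\Big)^{1/3},\quad\Gamma=\eps(F^*+M)+\log N,\quad r=\frac\eps\lambda\sqrt{\frac m\beta}.
\]
If $\eps\le1$, then for every $0\le t\le N$:
\begin{enumerate}
\item[(a)] The evidence of the network satisfies $|-\log Z-F^*|\le\Gamma$.
\item[(b)] With posterior probability at least $1-e^{-t}$, there is $\nu$ with $d(\Phi,K_\nu)\le r$ and $F(\nu)\le F^*+4\Gamma+2t$.
\item[(c)] Conversely, if $F(\nu)\le F^*+t$, then the event $d(\Phi,K_\nu)\le r$ has posterior probability at least $e^{-2\Gamma-2t}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:ldp} with $n=\lceil\beta^{1/3}N^{2/3}\rceil$ and $T=10(1+F^*/N)$. Note that $\sqrt{m/n}\le\sqrt{m/\beta}\,(\beta/N)^{1/3}$. Put $\theta=\eps/4$. If $C_1$ is large, then $\eps\le1$ implies $N\ge e^3$, $N^{-1/3}\le2n/N\le\theta$ and $2\delta\le r$. By Lemma \ref{lem:J} it also implies
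\begin{equation}\label{eq:Jlip}
J(A')\le(1+\theta)J(A)+\theta M\qquad\text{whenever }d(A,A')\le\delta .
\end{equation}
Let $\mu(S)=\E[e^{-J(\Phi^L)}1_{\Phi\in S}]$ be the unnormalized posterior. If $F(\nu)\le TN$, then Theorem \ref{thm:ldp}(b) and (\ref{eq:Jlip}) give
\begin{equation}\label{eq:lower}
-\log\mu\{d(\Phi,K_\nu)\le\delta\}\le F(\nu)+\theta(F(\nu)+M)+\log N .
\end{equation}

For the other direction, let $0\le a\le TN$. Let $S_a$ be the set of sequences at distance more than $\delta$ from the set $\{K_\nu:F(\nu)<a\}$. For $s\ge0$ put
\[
H(s)=-\log\Pb\big(\Phi\in S_a,\ J(\Phi^L)\le s\big).
\]
Either $H(s)>TN\ge a$, or Theorem \ref{thm:ldp}(a) and (\ref{eq:Jlip}) produce $\nu$ with
\[
a\le F(\nu)\le(1+\theta)(H(s)+2+s)+\theta M .
\]
In both cases $H(s)+s\ge a'$, where $a'=a-\theta(a+M)-2$. Since $J\ge0$,
\[
\mu(S_a)=\int_0^\infty e^{-s-H(s)}\,ds\le\int_0^\infty e^{-\max(s,a')}\,ds\le(1+a)e^{-a'} .
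\]
Using $\log(1+a)\le\theta a+\log(1/\theta)$, we obtain
\begin{equation}\label{eq:upper}
-\log\mu(S_a)\ge a-2\theta(a+M)-\log N .
\end{equation}

The set $S_{F^*}$ contains every sequence. So (a) follows from (\ref{eq:upper}) with $a=F^*$, and from (\ref{eq:lower}) with $F(\nu)\to F^*$. For (b), take $a=F^*+4\Gamma+2t\le TN$. Since $2\theta\le\frac12$, (\ref{eq:upper}) gives $-\log\mu(S_a)\ge F^*+\Gamma+t$, so $\mu(S_a)/Z\le e^{-t}$. Every sequence outside $S_a$ is within $2\delta\le r$ of some $K_\nu$ with $F(\nu)<a$. Part (c) follows from (\ref{eq:lower}) and (a).
\end{proof}

For the usual likelihoods, the theorem describes how the network predicts labels it has not seen. Consider logistic classification, or regression with labels in $[-1,1]$ and Gaussian noise of fixed variance. In the second case constants may depend on this variance. Let $J_k,F_k,F^*_k,Z_k$ be defined from the negative log-likelihood of the first $k$ labels, and let $p$ denote the posterior predictive distribution of the network.

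\begin{corollary}\label{cor:std}
Let $k\le m\le N$ and $\Gamma_0=Cm(m/N)^{1/3}\log^{L+1}N+\log N$. For every data set:
\begin{enumerate}
\item[(a)] $|-\log Z_k-F^*_k|\le\Gamma_0$.
\item[(b)] The learning curve of the network is given by the increments of $F^*_k$:
\[
\Big|\sum_{i=k+1}^m-\log p(y_i\mid y_1,\dots,y_{i-1})-(F^*_m-F^*_k)\Big|\le2\Gamma_0 .
\]
\item[(c)] Draw the hidden weights from the posterior given $k$ labels. With probability at least $1-1/N$ there is $\nu$ with $F_k(\nu)\le F^*_k+6\Gamma_0$ such that the following holds. For every labeling of the other inputs, its predictive log-probabilities under the network with these hidden weights and under the Gaussian process with kernel $K^L_\nu$ differ by at most $\Gamma_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Adding a constant to $U$ shifts $J$, $F$ and $-\log Z$ equally. For regression, drop the normalizing constant. For classification, take $U(f)=m+\sum_{i\le k}\log(1+e^{-y_if_i})$. In both cases (\ref{eq:loss}) holds with $\beta=Cm$. By Jensen's inequality, $0\le J_k(K)\le Cm$ for every kernel $K$, so $F^*_k$ and $-\log Z_k$ lie in $[0,Cm]$. If $\eps>1$, all claims are therefore trivial, with $\nu_l=\gamma$ in (c). Otherwise Theorem \ref{thm:main}(a) gives (a). The sum in (b) equals $\log Z_k-\log Z_m$. For (c), use Theorem \ref{thm:main}(b) with $t=\log N$. The predictive log-probability under a kernel $K$ is $J_k(K)-J_m(K)$, up to a constant that does not depend on $K$. Lemma \ref{lem:J} with $\delta=r$ applies to both terms.
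\end{proof}

The error $\Gamma_0$ is $o(m)$ when $\log N\ll m\ll N/\log^{3L+3}N$. In particular, the cumulative predictive loss of the network is at most $F_m(\nu)+\Gamma_0$ for every $\nu$, and the best of these bounds is tight up to $2\Gamma_0$. So $R(\nu)$, the information in the distributions of neurons, is what the network pays for its hidden layers. The number of weights plays no further role.

Theorem \ref{thm:main} also covers the mean-field scaling. There the output is $f/\sqrt N$, and the loss is $U=\frac{\beta N}m\sum_i(f_i/\sqrt N-y_i)^2$ with $\beta$ fixed and $|y_i|\le1$. Then (\ref{eq:loss}) holds and $F^*=O(N)$. The error is $O(N^{2/3}\log^{L+1}(mN))$, uniformly in the input dimension.

The next example shows that the optimization over $\nu$ cannot be omitted in the range of Corollary \ref{cor:std}. It specializes about $\sqrt N$ neurons, a pattern predicted by the scaling arguments of \cite{Rubin}.

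\begin{proposition}\label{prop:parity}
Let $\sigma=\tanh$, let $N$ be large, and let $2\le m=2^k\le N$. Take the inputs $(1,b)/\sqrt{k+1}$ for all $b\in\{\pm1\}^k$, the labels $y(b)=\prod_{i\in S}b_i$, and $U(f)=\sum_b\log(1+e^{-y(b)f(b)})$. Then $F^*\le C\sqrt N\log^6N$ for every $S\subseteq\{1,\dots,k\}$. In contrast, every fixed kernel $K$ with diagonal at most one has $J(K)>m/2$ for some $S$.
\end{proposition}
\begin{proof}
Since $\log(1+e^{-t})\ge\log2-t/2$, we have $J(K)\ge m\log2-y^\top Ky/8$. The average of $y^\top Ky$ over $S$ is $\tr K\le m$. This proves the second claim.

Let $\tau(b)=\sum_{i\in S}(1-b_i)/2$, and let $u_j=2\tau-2j+1$ for $0\le j\le k$. Each $u_j$ takes odd integer values, and is a linear function of the input with squared coefficient norm at most $Ck^3$. Moreover $y=(-1)^\tau=\sum_jw_j\,\mathrm{sign}(u_j)$, with $w_j=(-1)^j$ for $j\ge1$ and a suitable $w_0\in\{0,1\}$.

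Take $\nu_l=\gamma$ for $l<L$. If $A$ has constant diagonal $q>0$, projection onto the linear functions of $\xi$ gives $\Psi_\gamma(A)\succeq(\E_{z\sim\cN(0,q)}\tanh'z)^2A$. Hence $K^{L-1}_\nu\succeq c\,\Phi^0$, and $u_j=(K^{L-1}_\nu)^{1/2}s_j$ with $|s_j|^2\le Ck^3$. With $\Lambda=\log N$ and $\omega=N^{-1/2}$, set
\[
\nu_L=(1-(k+1)\omega)\gamma+\omega\sum_j\cN(\Lambda s_j,I).
\]
By convexity, $R(\nu)\le C\sqrt N\log^6N$. Let $g_j$ be the mean activation under the $j$th shifted component. Since $1-\tanh t\le2e^{-2t}$, each coordinate of $g_j$ is within $C/N^2$ of $\mathrm{sign}(u_j)$. So $f_0=2\Lambda\sum_jw_jg_j$ has margin at least $\Lambda$ on every example. Since $K^L_\nu\succeq\omega\sum_jg_jg_j^\top$, we can write $f_0=(K^L_\nu)^{1/2}s$ with $|s|^2\le4\Lambda^2(k+1)/\omega$. The variational principle with $\cN(s,I)$ gives $J(K^L_\nu)\le|s|^2/2+Cme^{-\Lambda}\le C\sqrt N\log^3N$.
\end{proof}

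At the other end, the equivalence cannot be extended to $m$ proportional to $N$.

\begin{proposition}\label{prop:fail}
Let $\sigma=\tanh$, let the inputs be orthonormal, and let $U(f)=|f|^2/2$. For every depth there is an integer $\alpha$ such that $F^*\ge-\log Z+N$ for $m=\alpha N$ and all large $N$.
\end{proposition}
\begin{proof}
Here $J(K)=\frac12\log\det(I+K)$. The kernel $\Phi^L$ has rank at most $N$ and trace at most $m$, so $-\log Z\le\frac N2\log(1+\alpha)$. It suffices to show that $F(\nu)\ge c\kappa N$ for all $\nu$, where $\kappa=\alpha^{1/(L+1)}$. We may assume that $\KL(\nu_l\|\gamma)\le\kappa$ for all $l$.

For a unit vector $v$, the function $\xi\mapsto\ip{v,\tanh(A^{1/2}\xi)}$ is odd and $\|A\|^{1/2}$-Lipschitz. Gaussian concentration and (\ref{eq:entropy}) give $\|K^l_\nu\|\le C\kappa\|K^{l-1}_\nu\|$, so $\|K^l_\nu\|\le C\kappa^l$. Similarly, $|\tanh(A^{1/2}\xi)|^2$ is $2\sqrt{m\|A\|}$-Lipschitz, and its Gaussian mean is at least $c\tr A$ when $A$ has diagonal at most one. Hence $\tr K^l_\nu\ge c\tr K^{l-1}_\nu-C\sqrt{m\kappa^l}$. For fixed $\alpha$ and large $N$ this gives $\tr K^L_\nu\ge cm$. Therefore
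\[
J(K^L_\nu)\ge\frac{\tr K^L_\nu}{2(1+\|K^L_\nu\|)}\ge\frac{cm}{\kappa^L}=c\kappa N .\qedhere
\]
\end{proof}

\section{Convolutions}\label{sec:conv}

Locality and weight sharing fit into the same argument. Consider layers with $N$ channels and at most $P$ positions, and input patches of norm at most one. Index the kernels by pairs of an example and a position, padding with zeros so that every layer has $mP$ coordinates. Suppose that a filter has $q$ offsets, weights of variance $1/(qN)$, and a Gaussian bias of standard deviation $b\le B$. If the channels below have empirical second moment $K$, then a new channel has covariance
\[
\mathcal A(K)=\frac1q\sum_{s=1}^q\Pi_sK\Pi_s^\top+b^2ee^\top .
\]
Here $e$ indicates the unpadded coordinates. The zero-one matrix $\Pi_s$ reads offset $s$, and has at most one nonzero entry in each row and column. A fully connected layer or readout is a filter that covers all positions. Let $\Phi^0$ be the covariance of the first pre-activations, and let $\mathcal A_l$ be the map that follows layer $l$.

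\begin{corollary}
Theorems \ref{thm:ldp} and \ref{thm:main} hold for these networks, with $\Psi_{\nu_l}$ replaced by $\mathcal A_l\circ\Psi_{\nu_l}$, $m$ by $mP$, and $\beta$ by $\beta P$.
\end{corollary}
\begin{proof}
The map $\mathcal A\circ\Psi_\nu$ is affine in $\nu$, and its values have diagonal at most $2B^2$. The number $\sqrt{v^\top\mathcal A(K)v}$ is the Euclidean norm of the vector with entries $q^{-1/2}|K^{1/2}\Pi_s^\top v|$ and $b\ip{e,v}$. Also $\diag(\Pi_sK\Pi_s^\top)=\Pi_s\diag K$ and $\|\Pi_s\|\le1$. So $\mathcal A$ does not increase $d$, and the conclusions of Lemmas \ref{lem:sample} and \ref{lem:stable} survive composition with it. The two proofs use nothing else about the layer maps.
\end{proof}

The case $P=1$ adds biases to the fully connected network.

\section{Related work}

Infinite networks with one hidden layer go back to \cite{Neal,Williams}. Deep kernels were built by composition in \cite{Cho}, and from Gaussian processes in \cite{HJ}. Convergence of deep priors to Gaussian processes is studied in \cite{Lee,Matthews}, and convergence of posteriors in \cite{Hron}. Basteri and Trevisan \cite{BT} obtain rates by coupling successive layers through matrix square roots, a device that we also use. These works concern typical kernels, which do not depend on the labels. Our concern is the exponentially rare kernels that the labels select.

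The objective (\ref{eq:intro}) is not ours. Yang et al.\ \cite{Yang} derive deep kernel machines by fixing the data and replicating the labels in proportion to the width. Closely related equations were obtained by methods of statistical physics \cite{Seroussi,Fischer,Lauditi}, and Rubin, Davidovich and Ringel \cite{Rubin} use a variational approximation of this kind to predict sample complexities. Rigorous large deviation principles at speed $N$ are known for a fixed finite input set \cite{Macci}, for covariance processes on a fixed domain \cite{Andreis}, and for convolutional networks \cite{Bassetti}. The closest work is that of Papagiannouli, Trevisan and Zito \cite{Papa}, who derive kernel selection from such a principle for fixed data and a likelihood tempered by the width. Our contribution is to prove the formula with explicit errors, without tempering, and with a sample size that grows almost as fast as the width.

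Other work treats $m$ proportional to $N$. Kernel renormalization \cite{LS,Pacelli} is a physics theory of that regime. Rigorous results there include deep linear networks \cite{HZ}, and nonlinear networks with Gaussian inputs and a matched teacher \cite{Camilli}. Hanin and Jiang \cite{HaninJiang} treat shaped networks to first order in $Lm/N$. These results complement ours, which stop short of proportional width but allow any data.

Mean-field formulas for nonlinear large deviations are usually proved by bounding the complexity of a set of gradients \cite{CD}. We instead condition on a few coordinates, an idea from \cite{Montanari,RT}, and then average the marginals as in Csisz\'ar's bound for convex sets \cite{Csiszar}. Lemma \ref{lem:sample} is a multiscale form of the standard spectral approximation by random features \cite{Avron}. Vaintrob and H\"anni \cite{VH} subsample neurons to compress mean-field Bayesian networks to polynomial width. Nearly linear width in our setting depends on Lemma \ref{lem:subg}.

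\section{Discussion}

A Bayesian deep network is a deep kernel machine as long as its width exceeds its sample size by a polylogarithmic factor, and this can fail at proportional width. For Bayesian learning, this answers the question of \cite{HJ} about the distributions of neurons in infinite layers: they are the near-minimizers of (\ref{eq:intro}).

Several questions remain. Lemma \ref{lem:sample} needs a bounded activation, and Lemma \ref{lem:subg} a smooth one. For the ReLU a few very large neurons can affect a kernel, and we do not know whether the same range holds. Our guarantees for predictions are per example on average, rather than at each test input. The objective need not be convex, and we claim neither a unique minimizer nor an efficient algorithm. Finally, the correction to (\ref{eq:intro}) for arbitrary data at proportional width remains to be found.

\end{document}
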